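# Letterwise Local Search Approaches the Shannon Limit for Bounded Memoryless Sources, with or without a Specified Output Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider quantizing $n$ i.i.d. letters in $[0,1]$ under a bounded distortion measure that is Lipschitz in the source letter. This includes squared error and every finite-alphabet problem with finite distortions. Suppose the output must follow a given distribution $(p_1,\ldots,p_k)$. We prove that every codebook that cannot be improved by rewriting $L$ of its $n$ columns has per-letter distortion
$$\sum_i p_i\,D\Big(\frac1n\log\frac1{p_i}\Big)+O\Big(\frac{\log L}{\sqrt L}\Big),$$
where $D$ is Shannon's distortion-rate function. Such a codebook is globally optimal up to an error of the same order, uniformly in $n$, $k$ and the output distribution. For a nearest-neighbor quantizer, the formula holds with its own output distribution as soon as no change of $L$ letters in a single codeword helps. For a finite reproduction alphabet, greedy single-codeword replacement on a training set of size linear in $nk$ comes equally close to $D(\frac1n\log k)$ from any starting codebook. The main tool is hypercontractivity of the erasure channel.

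## I. Introduction

Shannon's distortion-rate function is attained by random codebooks, whereas practical codebooks are usually obtained by repeated small improvements. Examples are the Lloyd iteration with codeword splitting [2] and the letter-flipping searches of [3]. The objective is not convex, so such a search could stop far from the Shannon limit.

Xu [1] showed that specifying the output distribution reduces scalar design under squared error to a comparison of $k!$ explicit quantizers. That argument uses the order of the real line. For vectors and uniform output, Mérigot, Santambrogio and Sarrazin [4] exhibit arbitrarily bad stationary codebooks, and they bound the error of a Lloyd step from a well-separated start with dimension-dependent constants. Saldi, Linder and Yüksel [5] study the global optimum when the law of the reproduction is prescribed. Without an output constraint, local optimality implies global optimality for scalar log-concave sources [6]. Searches that relocate whole codewords give constant-factor guarantees [7], [8]. In Euclidean space they give the factor $1+\epsilon$ when the number of codewords exchanged may grow with the dimension [9], [10].

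This paper shows that changes in a bounded number of coordinates suffice in every dimension. We assume an i.i.d. source in $[0,1]$ and a bounded distortion measure that is Lipschitz in the source letter. No density, convexity or metric structure is needed. Each of the following holds up to $O(\log L/\sqrt L)$ in per-letter distortion.

- With any specified output distribution, optimality against rewriting $L$ columns implies global optimality (Theorem 1).
- A nearest-neighbor quantizer that is optimal against changing $L$ letters of one codeword is globally optimal for its own output distribution (Theorem 2).
- If the edited word may replace any codeword, the search reaches the fixed-rate Shannon limit. We prove this for finite reproduction alphabets, with the search run on training data (Theorem 3).

Theorem 4 extends the uniform-output case to a class of sources with memory, along suitable block lengths. Examples show that infinitesimal moves do not suffice, and that the error cannot decay faster than $L^{-2}$ uniformly over sources.

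The idea is as follows. Hiding about $\ell$ random coordinates from the encoder of a rate-$R$ code leaves at least about $\ell R$ nats of uncertainty in its output. Describing the hidden coordinates is then a short quantization problem whose output distribution is specified by the visible ones. A random code nearly solves this short problem, however poor the long code is.

## II. Problem statement

Let $W=(W_1,\ldots,W_n)$ have i.i.d. letters in $[0,1]$, and let $\mathsf A$ be a reproduction alphabet. The distortion measure $d:[0,1]\times\mathsf A\to[0,1]$ satisfies
$$|d(w,a)-d(w',a)|\le K|w-w'|$$
for some $K\ge1$. Any finite-alphabet problem takes this form after embedding and scaling. Write $d_n(w,a)=\sum_j d(w_j,a_j)$ for words, and let
$$D(r)\triangleq\inf\{\mathbb E\,d(W_1,A):\ I(W_1;A)\le r\}.$$
Logarithms are natural. We take $A$ finitely valued, which loses nothing because the functions $d(\cdot,a)$ form a totally bounded family.

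A codebook $c$ is a $k\times n$ array over $\mathsf A$ with rows $c_1,\ldots,c_k$. Given $P_X=(p_1,\ldots,p_k)$, its distortion is
$$\Delta(c)\triangleq\min_{X\sim P_X}\frac1n\,\mathbb E\,d_n(W,c_X).$$
The minimum is over couplings of $W$ and $X$, so the encoder may randomize. For $n=1$, a continuous source and squared error, minimizing $\Delta$ is the problem of [1].

For a given coupling we ignore indices with $p_i=0$ and put
$$r_i\triangleq\frac1n\log\frac1{p_i},\qquad \delta_i\triangleq\frac1n\,\mathbb E[d_n(W,c_i)\mid X=i].$$

Fix an integer $L$ with $2\le L\le n$. We use two notions of local optimality.

- A codebook $c$ is **$L$-column optimal** if $\Delta(c')\ge\Delta(c)$ whenever $c'$ differs from $c$ in at most $L$ columns.
- Fix real offsets $\alpha_1,\ldots,\alpha_k$. Let $\phi(w)=\min_i\{d_n(w,c_i)+\alpha_i\}$, and let $X(w)$ be the smallest minimizer. The codebook is **$L$-edit optimal** for a law $\nu$ if no change of at most $L$ letters in one codeword lowers $\int\phi\,\mathrm d\nu$ by more than $1/k$.

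Zero offsets give nearest-neighbor encoding, and offsets proportional to code lengths give entropy-constrained encoding. Throughout, $C$ denotes an absolute constant that may change between occurrences, and
$$\varepsilon_L\triangleq\frac{K+\log L}{\sqrt L}.$$

## III. Derivation of the distortion of local optima

### A. A converse for each cell

**Lemma 1.** *For $0\le r\le r'$,*
$$0\le D(r)-D(r')\le\sqrt2\,(\sqrt{r'}-\sqrt r).$$
*If a letter $V$ is coupled with $W_1$, its distortion-rate function differs from $D$ by at most $K\,\mathbb E|V-W_1|$.*

*Proof.* Pinsker's inequality gives $D(s)\ge D(0)-\sqrt{s/2}$. Since $D$ is convex and nonincreasing, its slope at $s$ has magnitude at most $1/\sqrt{2s}$. Integration proves the first claim. For the second, compose the coupling with a test channel and use data processing. ∎

**Lemma 2.** *For any codebook, any coupling and any set $\mathsf I$ of indices,*
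$$\sum_{i\in\mathsf I}p_iD(r_i)\le\sum_{i\in\mathsf I}p_i\delta_i+\frac K{2\sqrt n}.$$

*Proof.* Let $J$ be uniform on $\{1,\ldots,n\}$ and independent of $(W,X)$. The law of $W$ given $X=i$ has density at most $1/p_i$ relative to $P_W$. Independence of the letters gives
$$I(W_J;J\mid X=i)\le\frac1n\sum_j\mathrm{KL}(P_{W_j|X=i}\|P_{W_1})\le r_i.$$
Let $F$ be the CDF of $W_1$, and $F_i$ that of $W_J$ given $X=i$. Using $c_{iJ}$ as the reproduction in Lemma 1, we get
$$D(r_i)\le\delta_i+K\int_0^1|F_i-F|.$$
Now $F_i=\mathbb E[\hat F\mid X=i]$, where $\hat F$ is the empirical CDF of the letters. Hence $\sum_ip_i\int|F_i-F|\le\mathbb E\int|\hat F-F|\le1/(2\sqrt n)$. ∎

### B. Problem conversion

We reduce the matching upper bound to a bound on the gain from one random modification.

**Digits.** Represent $W$ as a function of independent digits $U=(U_e)_{e\ge1}$, each uniform on a set of size at most $B$. Let $W^{(e)}$ be the source after $U_e$ is independently redrawn. We require that the pairs $(U_j,W_j)$, $j\le n$, be identically distributed, and that
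$$K\sum_{e\ne j}\mathbb E|W_j-W_j^{(e)}|\le\eta,\qquad j=1,\ldots,n.\tag{1}$$

To obtain such a representation, write $W_j=Q(V_j)$ as in [1], with $Q$ the quantile function and the $V_j$ independent and uniform. Expand each $V_j$ in base $B=\lceil KL\rceil+1$. Let $U_j$ be its leading digit, and number the remaining digits from $n+1$ on.

Redrawing the $m$th digit keeps $V_j$ in the same base-$B$ interval of length $B^{1-m}$. The oscillations of $Q$ on these intervals sum to at most 1, so the mean change in $W_j$ is at most $B^{1-m}$. Summing over $m\ge2$ gives (1) with $\eta=1/L$.

Lemmas 3–8 use only this representation, not independence of the letters. Put
$$b\triangleq1+\log(BL),\qquad \beta\triangleq b/\sqrt L+\eta.$$
For the representation just constructed, $\beta\le C\varepsilon_L$.

**Erasures.** Fix a codebook and a coupling, with $X$ generated from $W$. Let $\ell=L/2$ and $\theta=\ell/n$. Erase each digit independently with probability $\theta$, and call the resulting sequence $Y$. Let
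$$S\triangleq\{j\le n:U_j\text{ is erased}\},\qquad \pi_i\triangleq\mathbb P[X=i\mid Y].$$
The variable $|S|$ has mean $\ell$ and variance at most $\ell$. When $|S|>L$ we have $|S|\le2(|S|-\ell)^2/\ell$. Therefore
$$\mathbb E\big[|S|\,;\,|S|>L\big]\le2.\tag{2}$$

Let $g(U_j)=\mathbb E[W_j\mid U_j]$ and $\bar W_j=\mathbb E[W_j\mid Y]$. Define
$$\bar d_n(U,a)\triangleq\sum_{j\in S}d(g(U_j),a_j)+\sum_{j\notin S}d(\bar W_j,a_j),$$
$$\zeta\triangleq K\sum_{j\in S}|W_j-g(U_j)|+K\sum_{j\notin S}|W_j-\bar W_j|.$$

Averaging $W_j$ over a set $E$ of digits changes it in $L^1$ by at most $\sum_{e\in E}\mathbb E|W_j-W_j^{(e)}|$. For finite $E$ this follows from Jensen's inequality and telescoping, and for infinite $E$ by approximation in $L^1$. Thus (1) gives $K\,\mathbb E|W_j-g(U_j)|\le\eta$ and $K\,\mathbb E[|W_j-\bar W_j|;\,j\notin S]\le\theta\eta$. Consequently
$$\sup_a|d_n(W,a)-\bar d_n(U,a)|\le\zeta,\qquad\mathbb E\zeta\le2\ell\eta.\tag{3}$$

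The next lemma says that the erasures leave the index uncertain. It uses hypercontractivity in the manner of Ahlswede and Gács [11]. The binary erasure channel is studied in [12]; we prove the form needed here.

**Lemma 3.** *For $0<\lambda\le1$,*
$$\mathbb E[\pi_i^\lambda\mid X=i]\le\exp\big(-\lambda\,\ell r_i\,e^{-2\lambda b}\big).$$

*Proof.* Put $q=1+\lambda$ and $s=q-\theta\lambda/(1+\lambda b)\in[1,q]$. We claim that for bounded $f\ge0$,
$$\|\mathbb E[f(U)\mid Y]\|_q\le\|f\|_s.\tag{4}$$

First take a single digit and normalize $\mathbb Ef=1$, so that $f\le B$. Let $N(t)=\mathbb Ef^t$. The function $(1/\lambda+b)x^q-x^q\log x$ is convex on $[0,B]$, since its second derivative is at least $\lambda^2x^{q-2}$. Jensen's inequality gives
$$N'(q)\le(1/\lambda+b)(N(q)-1).$$
By convexity of $N$,
$$N(s)\ge N(q)-(q-s)N'(q)\ge(1-\theta)N(q)+\theta.$$
The right side is $\|\mathbb E[f\mid Y]\|_q^q$. Also $\|f\|_s^q\ge N(s)$, because $N(s)\ge1$. This proves (4) for one digit.

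Since $s\le q$, Minkowski's integral inequality extends (4) to finitely many independent digits. Martingale approximation extends it to countably many.

Apply (4) to $f=\mathbb P[X=i\mid U]\le1$:
$$p_i\,\mathbb E[\pi_i^\lambda\mid X=i]=\mathbb E\pi_i^q\le p_i^{q/s}.$$
Finally, $(q-s)/s\ge\theta\lambda e^{-2\lambda b}$ and $\theta\log(1/p_i)=\ell r_i$. ∎

**The random modification.** Call $i$ *active* if $\ell r_i>64b^2$, and *inactive* otherwise. For active $i$ let $r_i'=r_i-8b\sqrt{r_i/\ell}>0$. Lemma 1 gives $D(r_i')\le D(r_i)+16b/\sqrt L$.

Compose $U_1\to W_1$ with a nearly optimal test channel. This yields a finitely supported channel $\kappa_i(a|u)$, with output law $\mu_i$, such that
$$I(U_1;A)\le r_i',\qquad\mathbb E\,d(g(U_1),A)\le D(r_i)+17\beta.\tag{5}$$

Obtain $U'$ from $U$ by redrawing all erased digits, and let $W'$ be the corresponding source word. Then $(U',Y)$ has the law of $(U,Y)$, and $U'$ is independent of $X$ given $Y$. Write $\zeta'$ for the counterpart of $\zeta$.

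If $X$ is inactive, let $\hat c=c_X$. If $X$ is active, draw $A_j\sim\kappa_X(\cdot|U_j')$ independently for $j\in S$, and let $\hat c$ be $c_X$ with these letters substituted. In the active case also set
$$\Lambda\triangleq\prod_{j\in S}\frac{\kappa_X(A_j|U_j')}{\mu_X(A_j)}.$$
Split the event that $X$ is active into
$$\mathcal G\triangleq\{X\text{ active},\ |S|\le L,\ \pi_X\Lambda\le L^{-3}\}$$
and the remainder $\mathcal B$.

**Lemma 4.** $\mathbb E[|S|\,;\mathcal B]\le4$.

*Proof.* Condition on an active index $X=i$. Put $x=\sqrt{\ell r_i}>8b$ and $\lambda=1/x$. By Lemma 3 and Markov's inequality, except with probability $1/L$,
$$\log\pi_i\le-x^2e^{-2b/x}+x\log L\le-x^2+3bx.$$

Let $f(u,a)=\kappa_i(a|u)/\mu_i(a)$, so that $f\le B$. Under the product of the marginals, $\mathbb Ef=1$ and $\mathbb Ef\log f\le r_i'$. The function $\lambda(1+\lambda)B^\lambda t\log t-t^{1+\lambda}$ is convex on $[0,B]$, so
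$$\mathbb Ef^{1+\lambda}-1\le\lambda e^{\lambda b}r_i'.$$
The set $S$ and the redrawn digits are independent of $X$. Hence
$$\mathbb E[\Lambda^\lambda\mid X=i]=\big(1+\theta(\mathbb Ef^{1+\lambda}-1)\big)^n\le\exp(\lambda e^{\lambda b}\ell r_i').$$
Thus, except with probability $1/L$,
$$\log\Lambda\le e^{b/x}(x^2-8bx)+x\log L\le x^2-6bx,$$
where we used $e^y(1-8y)\le1-7y$ for $y\ge0$.

When both estimates hold, $\pi_i\Lambda\le e^{-3bx}\le L^{-3}$. So the part of $\mathcal B$ with $|S|\le L$ has probability at most $2/L$. The other part is covered by (2). ∎

Fix a constant word $a^0=(a_0,\ldots,a_0)$ with $\mathbb E\,d(W_1,a_0)\le D(0)+1/L$. Define
$$G\triangleq\mathbb E\,d_n(W,c_X)-\mathbb E\,d_n(W',\hat c),$$
$$\Omega\triangleq\frac1n\big(d_n(W,c_X)-d_n(W,a^0)\big)\,\mathbf 1\{X\text{ inactive}\}.$$

**Lemma 5.** *For every codebook and coupling,*
$$\sum_ip_i\delta_i\le\sum_ip_iD(r_i)+G/\ell+\mathbb E\Omega+C\beta.$$

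*Proof.* Let $\bar\delta_i=\frac1n\sum_j\mathbb E[d(g(U_j),c_{ij})\mid X=i]$. Then $\sum_ip_i|\bar\delta_i-\delta_i|\le\eta$. By (3), $G\ge\sum_ip_iG_i-4\ell\eta$, where
$$G_i=\mathbb E\Big[\sum_{j\in S}\big(d(g(U_j),c_{ij})-d(g(U_j'),\hat c_j)\big)\Bigm|X=i\Big].$$
For active $i$, (5) gives $G_i\ge\ell(\bar\delta_i-D(r_i)-17\beta)$.

For inactive $i$, use $\sum_{j\le n}\mathrm{KL}(P_{U_j|X=i}\|P_{U_j})\le nr_i$. Pinsker's and Jensen's inequalities give, for every word $a$,
$$\Big|\frac1n\sum_j\big(\mathbb E[d(g(U_j),a_j)\mid X=i]-\mathbb E\,d(g(U_j),a_j)\big)\Big|\le\sqrt{r_i/2}\le8\beta.\tag{6}$$
Taking $a=c_i$ shows $G_i\ge-8\ell\beta$. Therefore
$$\sum_{i\text{ active}}p_i(\delta_i-D(r_i))\le G/\ell+C\beta.$$

Taking $a=a^0$ in (6) shows
$$\sum_{i\text{ inactive}}p_i(\delta_i-D(0))\le\mathbb E\Omega+C\beta.$$
For these indices $D(0)\le D(r_i)+C\beta$ by Lemma 1. Adding the two bounds completes the proof. ∎

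### C. Solution with specified output distribution

It remains to bound $G$ and $\mathbb E\Omega$ at a local optimum. The word $\hat c$ depends on the source, so it is not itself a legal modification. We simulate it using the likelihood encoder and the truncated soft-covering estimate [13], [14]. Doing so conditionally on $Y$ preserves $P_X$ exactly.

**Lemma 6.** *If $c$ is $L$-column optimal and the coupling attains $\Delta(c)$, then $\mathbb E\Omega\le0$ and $G\le7+4\ell\eta$.*

*Proof.* Replace the $j$th letter of every inactive codeword by $a_0$, and keep the coupling. This changes one column, so it cannot lower the distortion. Summing over $j$ gives $\mathbb E\Omega\le0$.

Draw a table $\tilde A_{ij}\sim\mu_i$, for active $i$ and $j\le n$, with entries independent of each other and of everything else. Let $\tilde c$ be $c$ with $c_{ij}$ replaced by $\tilde A_{ij}$ for active $i$ and $j\in S$. Put
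$$\Lambda_i(u)=\prod_{j\in S}\frac{\kappa_i(\tilde A_{ij}|u_j)}{\mu_i(\tilde A_{ij})}$$
for active $i$, and $\Lambda_i=1$ otherwise. Each $\Lambda_i$ is a probability density relative to $P_{U|Y}$.

Given $(Y,\tilde A)$, consider the joint law
$$\pi_i\,\Lambda_i(u)\,P_{U|Y}(\mathrm du).\tag{7}$$
After averaging over $(Y,\tilde A)$, the tuple $(Y,i,u,\tilde c_i)$ has the law of $(Y,X,U',\hat c)$.

The index marginal of (7) is $\pi$, and its $u$-marginal has density $Z=\sum_i\pi_i\Lambda_i$. Let $\tau=\frac12\int|Z-1|\,\mathrm dP_{U|Y}$. By changing $u$ with probability $\tau$ and leaving $i$ alone, we can make the $u$-marginal exactly $P_{U|Y}$. This raises the mean of $\bar d_n(u,\tilde c_i)$ by at most $|S|\tau$.

For fixed $(S,\tilde A)$, averaging the corrected law over $Y$ gives a coupling of the source with $P_X$. Applying (3) before and after the correction yields
$$n\,\mathbb E\Delta(\tilde c)\le\mathbb E\,d_n(W',\hat c)+\mathbb E[|S|\tau]+4\ell\eta.\tag{8}$$

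To bound $\tau$, fix $(Y,u)$. As functions of the table, the $\Lambda_i(u)$ are independent with mean 1. Let $Z_1$ be the sum of those active terms $\pi_i\Lambda_i$ for which $|S|\le L$ and $\pi_i\Lambda_i\le L^{-3}$. Let $Z_2$ be the sum of the other active terms. Then
$$\mathbb E|Z-1|\le\sqrt{\operatorname{Var}Z_1}+2\,\mathbb EZ_2,\qquad\operatorname{Var}Z_1\le L^{-3}\mathbf 1\{|S|\le L\}.$$
Multiply the first inequality by $|S|/2$ and average over $(Y,u)$. The $Z_2$ term becomes $\mathbb E[|S|;\mathcal B]$, so Lemma 4 gives $\mathbb E[|S|\tau]\le5$.

If $|S|\le L$, local optimality gives $\Delta(\tilde c)\ge\Delta(c)$. In all cases $n\Delta(\tilde c)\ge n\Delta(c)-|S|$. By (2), $n\,\mathbb E\Delta(\tilde c)\ge n\Delta(c)-2$. Comparison with (8) proves the bound on $G$. ∎

**Theorem 1.** *Under the assumptions of Section II, for any $k$, any $P_X$ and any $n\ge L\ge2$, every $L$-column optimal codebook satisfies*
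$$\Big|\Delta(c)-\sum_ip_i\,D\Big(\frac1n\log\frac1{p_i}\Big)\Big|\le C\varepsilon_L,\qquad\Delta(c)\le\inf_{c'}\Delta(c')+C\varepsilon_L.$$

*Proof.* Lemmas 5 and 6 give $\Delta(c)\le\sum_ip_iD(r_i)+C\varepsilon_L$. Lemma 2 gives $\Delta(c')\ge\sum_ip_iD(r_i)-\varepsilon_L$ for every $c'$. ∎

### D. Solution for edits of a single codeword

Now fix offsets and let $X=X(W)$. The $p_i$, the active indices and the test channels are all determined under the true source law, and $\Omega$ is a function of the source word. With $\tilde c$ as in the proof of Lemma 6, define
$$\Xi(w)\triangleq\sum_{i\text{ active}}\mathbb E\big[(\phi(w)-d_n(w,\tilde c_i)-\alpha_i)_+\,;\,|S|\le L\big],$$
where the expectation is over $(S,\tilde A)$.

**Lemma 7.** $G\le9+8\ell\eta+2L\,\mathbb P[\Xi(W)>L^3]$.

*Proof.* Let $T=\phi(W')-d_n(W',\hat c)-\alpha_X$. Since $W'$ has the law of $W$, we have $\mathbb ET=G$. If $X$ is inactive, then $T\le0$.

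For words $a,a'$ that agree outside $S$, (3) gives $|d_n(W,a)-d_n(W',a')|\le|S|+\zeta+\zeta'$. Hence
$$T=\big(\phi(W')-\phi(W)\big)+\big(d_n(W,c_X)-d_n(W',\hat c)\big)\le2(|S|+\zeta+\zeta').$$
By (3) and Lemma 4, the events $\mathcal B$ and $\mathcal G\cap\{\Xi(W')>L^3\}$ together contribute at most $8+8\ell\eta+2L\,\mathbb P[\Xi(W)>L^3]$ to $\mathbb ET$.

On $\mathcal G$, the density $\pi_i\Lambda_i$ in (7) is at most $L^{-3}$. Without this density, $u$ has the law of $U$ and is independent of $(S,\tilde A)$. Thus
$$\mathbb E\big[T_+\,;\,\mathcal G,\ \Xi(W')\le L^3\big]\le L^{-3}\,\mathbb E\big[\Xi(W)\,;\,\Xi(W)\le L^3\big]\le1.\qquad∎$$

**Lemma 8.** *If $c$ is $L$-edit optimal for a law $\nu$, then $\nu(\Xi>L^3)\le2/L^2$ and $\int\Omega\,\mathrm d\nu\le2/L$.*

*Proof.* Replace $c_i$ by a word $a$ that differs from it in at most $L$ letters, and put $t(w)=\phi(w)-d_n(w,a)-\alpha_i$. Where $X(w)\ne i$, the function $\phi$ decreases by $t_+$. Where $X(w)=i$, it decreases by at least $t\ge t_+-L$. Hence
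$$\int t_+\,\mathrm d\nu\le L\,\nu(X=i)+1/k.$$
Averaging over $a=\tilde c_i$ and summing over $i$ gives $\int\Xi\,\mathrm d\nu\le L+1$. Markov's inequality proves the first claim.

The same comparison gives $\int_{\{X=i\}}t\,\mathrm d\nu\le1/k$. Divide the columns into $\lceil n/L\rceil$ groups of size at most $L$. Apply this inequality to the edit that writes $a_0$ throughout one group of an inactive codeword. Summing over groups and inactive indices gives $n\int\Omega\,\mathrm d\nu\le\lceil n/L\rceil\le 2n/L$. ∎

**Theorem 2.** *Under the assumptions of Section II, let $c$ be $L$-edit optimal for $P_W$, with any fixed offsets, and let $p_i=\mathbb P[X(W)=i]$. Then*
$$\Big|\frac1n\,\mathbb E\,d_n(W,c_X)-\sum_ip_i\,D\Big(\frac1n\log\frac1{p_i}\Big)\Big|\le C\varepsilon_L.$$
*This distortion is within $C\varepsilon_L$ of the infimum over all quantizers with the same output distribution.*

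*Proof.* Lemmas 7 and 8 with $\nu=P_W$ give $G/\ell+\mathbb E\Omega\le C\beta$. Lemma 5 then gives the upper bound. Lemma 2 gives the lower bound for every quantizer with this output distribution. ∎

## IV. Examples and applications

### A. Uniform output and channel matching

For uniform $P_X$, every $r_i$ equals $R=\frac1n\log k$. Theorem 1 then places every $L$-column optimal codebook within $C\varepsilon_L$ of $D(R)$.

For general $P_X$ and $R=H(X)/n$, Lemma 1 gives
$$\Big|\sum_ip_iD(r_i)-D(R)\Big|\le\sqrt{2\,\mathbb E|r_X-R|}.$$
Suppose the output must be a string of $O(n)$ i.i.d. symbols with a fixed law on a finite channel alphabet. The right side then vanishes as $n\to\infty$. So exact channel matching costs no distortion in the limit of large $n$ and $L$, even at the worst local optimum.

### B. Fixed-rate design from training data

In Theorem 2, unused codewords do not count toward the rate. To recover them, define a *replacement* as overwriting one codeword by a word within $L$ letters of some codeword. This is a discrete form of the splitting step in [2].

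**Theorem 3.** *Under the assumptions of Section II, let $\mathsf A$ be finite, the offsets zero, and $0<\gamma<1$. Let $\nu$ be the empirical law of*
$$N\ge L\big(nk\log|\mathsf A|+\log(3/\gamma)\big)$$
*independent source words. Starting from any codebook, make replacements that lower $\int\phi\,\mathrm d\nu$ by more than $1/k$ until none exists. The search stops after at most $nk$ steps. With probability at least $1-\gamma$, every codebook at which it can stop satisfies*
$$\frac1n\,\mathbb E\min_id_n(W,c_i)\le D\Big(\frac{\log k}n\Big)+C\,\frac{K+\log(L|\mathsf A|)}{\sqrt L}.$$

*Proof.* The step bound follows from $0\le\phi\le n$.

Put $R=\frac1n\log k$, $M=2n^2|\mathsf A|$ and $d_*(w)=\min_ad(w,a)$. Call $i$ *heavy* if $p_i>M/k$, and define
$$\Psi(w)=\frac1n\Big(\phi(w)-\sum_jd_*(w_j)\Big)\mathbf 1\{X(w)\text{ heavy}\}.$$
For each of the $|\mathsf A|^{nk}$ codebooks, the functions $\Omega$, $\Psi$ and $\mathbf 1\{\Xi>L^3\}$ take values in $[-1,1]$ and do not depend on the sample. By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ none of their true means exceeds its empirical mean by more than $\sqrt{2/L}$. Work on this event.

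A terminal codebook is $L$-edit optimal for $\nu$. Lemmas 5, 7 and 8 therefore give
$$\frac1n\,\mathbb E\phi(W)\le\sum_ip_iD(r_i)+C\varepsilon_L.\tag{9}$$

Some cell has $\nu$-mass at most $1/k$. Overwrite its codeword by a word $a$ within one letter of $c_i$. The comparison in Lemma 8, with $n$ in place of $L$, gives
$$\int(\phi-d_n(\cdot,a))_+\,\mathrm d\nu\le(n+1)/k.$$
Summing over the $|\mathsf A|$ choices for the $j$th letter yields
$$\int_{\{X=i\}}\big(d(w_j,c_{ij})-d_*(w_j)\big)\,\mathrm d\nu\le|\mathsf A|(n+1)/k.$$
There are at most $k/M$ heavy indices, so $\int\Psi\,\mathrm d\nu\le1/n$. Hence $\mathbb E\Psi\le C/\sqrt L$.

The average $\frac1n\sum_jd_*(W_j)$ has mean at most $D(R)$ and variance at most $1/(4n)$. With Lemma 2, this gives
$$\sum_{i\text{ heavy}}p_i\big(D(r_i)-D(R)\big)\le C\varepsilon_L.$$
Every other index has $r_i\ge R-\frac1n\log M$, so $D(r_i)\le D(R)+\sqrt{2\log M/n}$ by Lemma 1. Substitute both bounds into (9) and use $n\ge L$. ∎

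The search needs no knowledge of the source or of its optimal test channel. For fixed $L$, $\mathsf A$ and $\gamma$, and the smallest permitted $N$, its cost is polynomial in the codebook size $nk$.

### C. Sources with memory

Let $\xi_{m,s}$, for $m\in\mathbb Z$ and $s\ge1$, be independent fair bits. Consider a stationary source $W_j=h((\xi_{j+m,s})_{m,s})\in[0,1]$. Let $\iota_{m,s}$ be the mean absolute change in $W_0$ when $\xi_{m,s}$ is redrawn. This is a bitwise version of Wu's dependence measure [15]. Say that the source has *finite influence* if $\sum_{m,s}\iota_{m,s}<\infty$.

Every stationary, irreducible, aperiodic finite-state Markov chain has such a representation. Split the bits at time $m$ into interleaved sequences, one for each state. Use each sequence to choose that state's successor through the inverse CDF, and construct the chain by coupling from the past [16]. Bit $s$ changes the resulting random map with probability exponentially small in $s$. For $m<0$, the change reaches time 0 only if the later maps fail to coalesce. That event is independent of the change and has probability exponentially small in $|m|$.

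Let $D_t(R)$ be the infimum of the per-letter distortion over test channels on $t$ letters with mutual information at most $tR$. The distortion-rate function of the source is $D_\infty(R)=\lim_tD_t(R)$.

**Theorem 4.** *Let the source have finite influence, and let $d$ be as in Section II. For any $R,\epsilon>0$ there are integers $t$ and $L$ with the following property. If $n\ge L$ is a multiple of $t$ and $P_X$ is uniform on $k\ge e^{nR}$ values, then every $L$-column optimal codebook has $\Delta(c)\le D_\infty(R)+\epsilon$.*

*Proof.* Treat blocks of $t$ letters as single letters, with the norm $\frac1t\|\cdot\|_1$ and the averaged distortion. Lemmas 1 and 3–6 hold unchanged for such letters.

The leading digit of a block consists of the $t^2$ bits with $m$ in that block and $s\le t$. Every remaining bit is a separate digit. Then (1) holds with $B=2^{t^2}$ and
$$\eta_t=K\sum_{m,s}\iota_{m,s}\,\min\big\{1,\ |m|/t+\mathbf 1\{s>t\}\big\},$$
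which tends to zero by dominated convergence. For $L=tL_0$, Lemmas 5 and 6 give
$$\Delta(c)\le D_t(R)+C\eta_t+C\,\frac{t^2+\log L_0}{\sqrt{L_0}}.$$
Choose $t$ large, and then $L_0$. ∎

### D. Smaller moves do not suffice

Here $h_2$ denotes binary entropy.

**Infinitesimal moves.** Let $W_1$ be uniform on $[0,\frac13]\cup[\frac23,1]$, with squared error and $\mathsf A=[0,1]$. The codebook $\{\frac16,\frac56\}^n$ has uniform output and distortion $1/108$. Its codewords are centroids and its cell boundaries avoid the support. It is therefore a strict Euclidean local minimum for every $n$.

Yet it is bounded away from the Shannon limit. A test channel can misreport the subinterval with probability $u$ and spend the $h_2(u)$ nats saved on the position within it. The Gaussian upper bound on the distortion-rate function then gives
$$D(\log2)\le u+e^{-2h_2(u)}/108,$$
which is below $1/108$ for small $u$.

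**Fixed $L$.** Put $\sigma=1/(L+2)$. Let $W_1$ be uniform on $\mathsf A=\{0,\sigma,1-\sigma,1\}$, with absolute error. Each letter has a coarse bit, indicating whether it exceeds $\frac12$, and a fine bit, indicating whether it lies in $\{\sigma,1-\sigma\}$. The codebook $\{0,1\}^n$ has uniform output and distortion $\sigma/2$.

Rewrite a set $S$ of $L$ columns. From the cost of each source word, subtract $\sigma$ times the sum of its fine bits outside $S$. The remainder is at least $L\sigma$ for a codeword with a different coarse pattern. For a codeword with the same pattern, it is $\sigma$ times the number of fine-bit disagreements in $S$.

A coarse pattern with no codeword thus has mean remainder at least $L\sigma$, and one with a single codeword has at least $L\sigma/2$. Patterns with no codeword are at least as numerous as patterns with several. The overall mean remainder is therefore at least $L\sigma/2$, so no rewriting helps. The codebook is both $L$-column optimal and, with zero offsets, $L$-edit optimal.

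Now consider the test channel that independently flips the coarse bit with probability $u=\sigma^2/16$ and the fine bit with probability $\frac12-\frac\sigma8$. Its rate is at most $\log2-h_2(u)+u\le\log2$, and its distortion is at most $\sigma/2-\sigma^2/16$. Hence, for every $n\ge L$,
$$\Delta(c)-D(\log2)\ge\frac1{16(L+2)^2}.$$
A guarantee of accuracy $\epsilon$ over all problems with $K=1$ therefore requires $L$ to grow polynomially in $1/\epsilon$.

## V. Conclusion and possible extensions

For bounded memoryless sources and bounded Lipschitz distortion measures, optimality against changes in $L$ coordinates implies global optimality for the given output distribution, up to $O(\log L/\sqrt L)$ at every block length $n\ge L$. The following questions remain open here.

- **Single edits under the exact constraint.** The moves in Theorem 1 may alter $L$ letters of every codeword. The moves in Theorem 2 alter one codeword but let the output distribution change. We have not shown that single-codeword moves suffice when $P_X$ is held exactly fixed.
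- **The order in $L$.** The worst-case gap lies between the orders $L^{-2}$ and $L^{-1/2}\log L$. For a fixed source, some finite $L$ might already force the gap to vanish as $n\to\infty$.
- **Unbounded distortion.** Sources with unbounded support under squared error are not covered. They would require moment estimates in place of the bound $d\le1$.
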